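\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Risk}{\mathbf{R}}
\newcommand{\B}{\mathbf{B}_\rho}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}
\title{On the Optimal Estimation of the C-Bound\\ for Structured Outputs under Arbitrary Task Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Laviolette, Morvant, Ralaivola and Roy extended the $\C$-bound on the zero-one risk of a majority vote to outputs embedded in a Hilbert space. Their empirical version has a remainder of order at least $m^{-1/2}$ for $m$ examples. We extend the bound to every bounded task loss and determine the worst-case remainder up to universal constants. Let $q$ be the empirical bound at margin scale $\gamma$, and let $d=(1+\KL(\rho\|\pi))/\gamma^2$. $(i)$ For the zero-one, Hamming, Kendall and $F_1$ losses, the remainder is of order at most $\sqrt{q\eta}+\eta$, where $\eta=\frac dm\ln\big(e+\frac1{q+d/m}\big)$. $(ii)$ If distances between outputs are only controlled by a fixed power $\theta<1/2$ of the loss, it is of order at most $q^\theta\sqrt{d/m}+(d/m)^{1/(2-2\theta)}$. We prove matching lower bounds for every exponent. No term depends on the number of outputs, on their number of parts, or on the dimension of the embedding.
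\end{abstract}

\section{Introduction}

Ensemble methods predict label sets, rankings or trees by a weighted vote among many predictors. Such a prediction is seldom entirely right. Its quality is therefore measured by a \emph{task loss}, such as the fraction of wrong labels or of inverted pairs. A useful guarantee should bound this loss, should not degrade as the outputs grow, and should remain informative when the individual voters are weak.

For the zero-one loss, weak voters are handled by the $\C$-bound \citep{breiman,lacasse,germain}, which involves the first two moments of the margin. \citet{source,source17} carried it over to outputs embedded in a Hilbert space, with a PAC-Bayesian estimate of each moment. Later second-order bounds for classification \citep{masegosa,wu} also rely on estimating an average over pairs of voters. In margin theory, \citet{larsen} obtained a bound for binary votes over a finite class that matches the lower bound of \citet{gronlund}.

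For task losses, the margin bounds of \citet{taskar}, \citet{mcallester}, \citet{cortes} and \citet{mustafa} have remainders of order at least $m^{-1/2}$, even at zero empirical loss. Rates that improve when the empirical loss is small are known for smooth scalar losses \citep{srebro} and for multi-output losses that are self-bounding with an exponent $\theta\le1/2$ \citep{reeve}. They carry several logarithms of the sample size, and in the second case they depend on the output dimension.

We give a $\C$-bound for any task loss in the setting of \citet{source}, a PAC-Bayesian theorem for it (Theorem~\ref{thm:main}), and a matching lower bound (Theorem~\ref{thm:lower}). Two special cases of Theorem~\ref{thm:main} were already within reach. The margin bound for binary votes over a finite class is the theorem of \citet{larsen}, and the slow rate at $\theta=0$ follows from vector contraction \citep{maurer,cortes}. The hardest case is $\theta=1/2$, which is that of the Hamming loss. Mistakes of all sizes then matter, and applying a margin bound to each size separately pays for the divergence once per size.

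Our proof pays for it only once. We describe a posterior by a sequence of multiplicative updates, as in \citet{zhang}, and use one relative entropy potential for all accuracies. This common potential is due to \citet{bik}, who used it to sharpen the restricted isometry bound of \citet{haviv}. We add a randomized update whose description length does not depend on the dimension, and a Gaussian comparison on the tree of descriptions that handles nonlinear losses without losing a logarithm.

Section~\ref{sec:zeroone} reviews the zero-one $\C$-bound, and Section~\ref{sec:general} contains the general results. Sections~\ref{sec:multiclass} and~\ref{sec:multilabel} specialize them, and Section~\ref{sec:conclusion} concludes. The technical estimates are proved in the appendix.

\section{Majority Votes under the Zero-One Loss}\label{sec:zeroone}

Let $\X$ be an input space and $\Y$ a finite set of at least two outputs. An injective feature map $Y$ sends $\Y$ to unit vectors of a Hilbert space, which we may take to be finite-dimensional. Let $\Hc$ be a set of voters $h:\X\to\conv Y(\Y)$.\footnote{We assume that the $\sigma$-field on $\Hc$ is countably generated and that $(h,x)\mapsto h(x)$ is measurable. The suprema over posteriors $\rho\ll\pi$ below can then be restricted to countable subsets that are dense in total variation.} For a distribution $\rho$ on $\Hc$, the mean vote, the majority vote and the margin are
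\begin{gather*}
f_\rho(x)=\E_{h\sim\rho}\,h(x),\qquad
\B(x)\in\operatorname*{argmax}_{c\in\Y}\,\langle f_\rho(x),Y(c)\rangle,\\
M_\rho(x,y)=\min_{c\ne y}\,\langle f_\rho(x),Y(y)-Y(c)\rangle .
\end{gather*}
In case of a tie we charge the largest loss among the maximizers, so our upper bounds hold for every tie-breaking rule.

The sample $S$ consists of $m$ independent examples from a distribution $D$ on $\X\times\Y$, and we identify $S$ with its empirical distribution. For a distribution $P$ on $\X\times\Y$, put $\mu_1^P=\E_PM_\rho$ and $\mu_2^P=\E_PM_\rho^2$. We write $a\lesssim b$ if $a$ is at most a universal constant times $b$.

\begin{theorem}[General $\C$-bound of \citealp{source}]\label{thm:old}
If $\mu_1^D>0$, the zero-one risk satisfies $\Risk_D(\B)\le1-(\mu_1^D)^2/\mu_2^D$.
\end{theorem}
\begin{proof}
For $\gamma>0$ we have $\Pr_D(M_\rho\le0)\le\E_D(1-M_\rho/\gamma)^2$. Take $\gamma=\mu_2^D/\mu_1^D$.
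\end{proof}

This parametric proof, also used by \citet{wu}, shows that the $\C$-bound has a natural margin scale $\mu_2/\mu_1$.

Theorem~3 of \citet{source} is an empirical version of Theorem~\ref{thm:old}. Given a prior $\pi$ and a bound $B\le2$ on $|M_\rho|$, it lowers $\mu_1^S$ and raises $\mu_2^S$. For constant $B$ and fixed confidence, both corrections are of order $\sqrt{(\KL(\rho\|\pi)+\ln m)/m}$. The proof given there treats the expected margin as linear in $\rho$, which in general fails with more than two outputs. We use that theorem only for comparison.

\section{A General Setting for Majority Votes under a Task Loss}\label{sec:general}

We first define the bound, then estimate it from a sample, and finally show that the estimate cannot be improved.

\subsection{A $\C$-Bound for Task Losses}

\begin{definition}
A \emph{task loss} is a function $\Delta:\Y\times\Y\to[0,1]$ that vanishes exactly on the diagonal. It \emph{has exponent} $\theta\in[0,\frac12]$ if
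\[
\|Y(y)-Y(c)\|\le2\,\Delta(y,c)^\theta\qquad\text{for all }y\ne c .
\]
The task risk is $\Risk^\Delta_D(\B)=\E_D\,\Delta(y,\B(x))$.
\end{definition}

Every task loss has exponent $0$. The zero-one loss has exponent $\frac12$, and so does the \emph{kernel loss} $\frac14\|Y(y)-Y(c)\|^2$. As in \citet{taskar}, we ask the correct output to beat each competitor by an amount proportional to the loss of that competitor.

\begin{definition}
Let $\psi(t)=\min\{1,(1-t)_+\}^2$. For $\gamma>0$, put
\[
\ell_\gamma(v,y)=\max_{c\ne y}\ \Delta(y,c)\,
\psi\!\left(\frac{\langle v,Y(y)-Y(c)\rangle}{\gamma\,\Delta(y,c)}\right),
\qquad
\C^\gamma_P(\rho)=\E_P\,\ell_\gamma(f_\rho(x),y).
\]
\end{definition}

\begin{theorem}[Task-loss $\C$-bound]\label{thm:oracle}
For all $\rho$ and $\gamma>0$, we have $\Risk_D^\Delta(\B)\le\C_D^\gamma(\rho)$. For every distribution $P$, the quantity $\C_P^\gamma(\rho)$ is nondecreasing in $\gamma$ and satisfies the following.
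\begin{enumerate}
\item[(a)] For the zero-one loss, if $\mu_1^P>0$ and $\gamma\le\mu_2^P/\mu_1^P$, then
\[\C_P^\gamma(\rho)\le1-(\mu_1^P)^2/\mu_2^P .\]
\item[(b)] For the kernel loss, let $\bar\mu_1^P=\E_P\langle f_\rho(x),Y(y)\rangle$ and $\bar\mu_2^P=\E_P\|f_\rho(x)\|^2$. If $\bar\mu_1^P>0$ and $\gamma\le2\bar\mu_2^P/\bar\mu_1^P$, then
\[\C_P^\gamma(\rho)\le1-(\bar\mu_1^P)^2/\bar\mu_2^P .\]
\item[(c)] For any task loss,
\[\C_P^\gamma(\rho)\le\E_P\max\big\{\Delta(y,c):\ c\in\Y,\ \langle f_\rho(x),Y(y)-Y(c)\rangle\le\gamma\Delta(y,c)\big\}.\]
\end{enumerate}
\end{theorem}
\begin{proof}
The function $\psi$ is nonincreasing, equals $1$ on $(-\infty,0]$ and vanishes on $[1,\infty)$. This gives the risk bound, the monotonicity and (c). By monotonicity, it suffices to prove (a) and (b) at the largest allowed $\gamma$.

In (a), $\ell_\gamma=\psi(M_\rho/\gamma)\le(1-M_\rho/\gamma)^2$, and we take expectations.

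In (b), write $\Delta=\Delta(y,c)$. Unit norms give $\langle Y(y),Y(y)-Y(c)\rangle=2\Delta$. By the Cauchy--Schwarz inequality,
\[
\langle v,Y(y)-Y(c)\rangle\ge\gamma\Delta-2\sqrt\Delta\,\big\|v-\tfrac\gamma2Y(y)\big\| .
\]
Hence $\ell_\gamma(v,y)\le\|2v/\gamma-Y(y)\|^2$. We expand the square and take expectations.
\end{proof}

The quadratic surrogate behind (b) is that of \citet{giguere}, with an optimized scale.

\subsection{A PAC-Bayesian Theorem with the Optimal Rate}

For $q\in[0,1]$ and $d\ge1$, define
\begin{equation}\label{eq:eta}
\Lambda=\min\left\{\frac1{1-2\theta},\ \ln\Big(e+\frac1{q+d/m}\Big)\right\},
\qquad \eta=\frac{d\,\Lambda}m ,
\end{equation}
with the conventions $1/0=\infty$ and $0^0=1$. Note that $\Lambda\ge1$.

\begin{theorem}\label{thm:main}
There is a universal constant $c_1$ with the following property. Fix $D$, $\Hc$, a prior $\pi$, a task loss with exponent $\theta\in[0,\frac12]$, and $\delta\in(0,1]$. With probability at least $1-\delta$ over $S\sim D^m$, for every $\rho$ with $\KL(\rho\|\pi)<\infty$, every $\gamma\in(0,1]$ and every $q\in[\C_S^\gamma(\rho),1]$,
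\[
\Risk_D^\Delta(\B)\le q+c_1\left(q^\theta\sqrt\eta+\eta^{\frac1{2-2\theta}}
+\sqrt{\frac{q\ln(1/\delta)}m}+\frac{\ln(1/\delta)}m\right),
\]
where $\eta$ is given by \eqref{eq:eta} with $d=(1+\KL(\rho\|\pi))/\gamma^2$.
\end{theorem}
\begin{proof}
The main ingredient is Theorem~\ref{thm:width} of Appendix~\ref{app:upper}. For $R\in(0,1]$, let
\begin{equation}\label{eq:Lambda}
\Lambda_\theta(R)=\min\{1/(1-2\theta),\ \ln(e/R)\}.
\end{equation}

\emph{Regularity.} The function $\psi^{1-\theta}$ is $2$-Lipschitz, because $2(1-\theta)\in[1,2]$. Raised to the power $1-\theta$, the term of $c$ in $\ell_\gamma(\cdot,y)$ thus has Lipschitz constant at most
$2\Delta(y,c)^{-\theta}\|Y(y)-Y(c)\|/\gamma\le4/\gamma$.
So $\ell_\gamma(\cdot,y)^{1-\theta}$ is $(4/\gamma)$-Lipschitz.

\emph{Fixed parameters.} Fix $\gamma,R\in(0,1]$ and $K\ge1$. Put $\eta'=K\Lambda_\theta(R)/(\gamma^2m)$ and
\[
W=\sup\big\{|\C_S^\gamma(\rho)-\C_D^\gamma(\rho)|:\ \KL(\rho\|\pi)\le K,\ \C_D^\gamma(\rho)\le R\big\},
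\]
with $W=0$ if no $\rho$ qualifies. Symmetrization with independent standard Gaussians $g_i$ gives
\[
\E W\le\frac{\sqrt{2\pi}}m\,\E\sup_\rho\Big|\sum_{i=1}^mg_i\,\ell_\gamma(f_\rho(x_i),y_i)\Big| .
\]
Each $\rho$ in the supremum has $\C_S^\gamma(\rho)\le\min\{1,R+W\}$. We apply Theorem~\ref{thm:width} conditionally on $S$, with $h_i=h(x_i)$ and $\varphi_i=\ell_\gamma(\cdot,y_i)^{1-\theta}$. Since $\Lambda_\theta$ is nonincreasing, Jensen's inequality gives $\E W\lesssim\sqrt{\eta'}\,(R+\E W)^\theta$. Therefore
\[
\E W\lesssim R^\theta\sqrt{\eta'}+(\eta')^{1/(2-2\theta)} .
\]
For a class of $[0,1]$-valued functions with variances at most $R$, the inequality of \citet{bousquet} gives $W\le2\E W+\sqrt{2Rt/m}+4t/(3m)$ with probability at least $1-e^{-t}$. With that probability,
\begin{equation}\label{eq:W}
W\lesssim R^\theta\sqrt{\eta'}+(\eta')^{1/(2-2\theta)}+\sqrt{Rt/m}+t/m .
\end{equation}

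\emph{Union bound.} Let each of $K$, $1/R$ and $1/\gamma$ range over $\{1,2,4,\dots\}$, and take $t=\ln\frac{8K}{\delta R\gamma}$. The failure probabilities sum to $\delta$. Assume from now on that all these instances of \eqref{eq:W} hold.

Let $\rho,\gamma,q$ be as in the statement. Round $\gamma$ down to a grid value $\gamma'>\gamma/2$, and put $p=\C_D^{\gamma'}(\rho)$. By Theorem~\ref{thm:oracle}, the risk is at most $p$, and $\C_S^{\gamma'}(\rho)\le q$. There is nothing to prove if $\eta\ge1$ or if $p\le q+\eta^{1/(2-2\theta)}$. In the remaining case,
\[
p>q+d/m,\qquad \sqrt\eta<p^{1-\theta},\qquad \Lambda_\theta(p)\le2\Lambda .
\]
Choose grid values $R\in[p,2p)$ and $K\in[1+\KL(\rho\|\pi),\,2+2\KL(\rho\|\pi))$. For $(K,R,\gamma')$ we have $\eta'\lesssim\eta$ and $t\lesssim\ln(1/\delta)+d\ln(e/p)$.

The inequality $1+s\le e^{as}/a$, valid for $s\ge0$ and $a\in(0,1]$, shows that $p^{1-2\theta}\ln(e/p)\le\Lambda_\theta(p)$. Thus $d\ln(e/p)/m\le2\eta p^{2\theta-1}$. Moreover, both $\eta p^{2\theta-1}$ and $\eta^{1/(2-2\theta)}$ are at most $p^\theta\sqrt\eta$. With $z=p-q>0$ and $t_0=\ln(1/\delta)/m$, Inequality~\eqref{eq:W} now yields
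\[
z\lesssim p^\theta\sqrt\eta+\sqrt{pt_0}+t_0
\le q^\theta\sqrt\eta+z^\theta\sqrt\eta+\sqrt{qt_0}+\sqrt{zt_0}+t_0 .
\]
So $z$ is at most a constant times the largest of these five terms. If that term is $z^\theta\sqrt\eta$, then $z\lesssim\eta^{1/(2-2\theta)}$. If it is $\sqrt{zt_0}$, then $z\lesssim t_0$. The other three terms appear in the claimed bound.
\end{proof}

\subsection{A Matching Lower Bound}

The next theorem shows that, at fixed confidence, no bound that is nondecreasing in $\C_S^\gamma(\rho)$ and $\KL(\rho\|\pi)$ has a remainder of smaller order. As in \citet{gronlund}, the posterior errs on inputs that the sample under-represents.

\begin{theorem}\label{thm:lower}
There are universal constants $c_0,c_2>0$ with the following property. Let $\theta\in[0,\frac12]$, $\gamma\in(0,\frac18]$, $K\ge1$ and $d=(1+K)/\gamma^2$. Let $q\ge0$ and $m$ satisfy $q+d/m\le c_0$, and define $\eta$ by \eqref{eq:eta}. There exist an output space, a task loss with exponent $\theta$, and $D$, $\Hc$, $\pi$ such that, with probability at least $\frac12$, some $\rho$ satisfies
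\[
\KL(\rho\|\pi)\le K,\qquad\C_S^\gamma(\rho)\le q,\qquad
\Risk_D^\Delta(\B)\ge q+c_2\Big(q^\theta\sqrt\eta+\eta^{\frac1{2-2\theta}}\Big).
\]
For $\theta=\frac12$, one may take the kernel loss on any output space that has two opposite feature vectors.
\end{theorem}
\begin{proof}
Put $\epsilon=10^{-6}$ and
\begin{gather*}
z=\max\{q,\eta^{1/(2-2\theta)}\},\qquad u=\min\{1,256\,ze^\Lambda\},\qquad k=\lceil du^{2\theta-2}/16\rceil,\\
q'=q/u,\qquad p'=(q+\epsilon z^\theta\sqrt\eta)/u .
\end{gather*}

\emph{The inputs.} Since $z^\theta\sqrt\eta\le z$, we have $p'\le2z/u$. For either value of the maximum defining $z$, we also have $(p'-q')^2/p'\le\epsilon z^{2\theta-1}\eta/u$. As $(1-2\theta)\Lambda\le1$,
\[
\frac{8m(p'-q')^2}{kp'}\le128\,\epsilon\Lambda\,(u/z)^{1-2\theta}\le128\cdot256\,e\,\epsilon\Lambda\le\frac\Lambda3 .
\]
On the other hand, $\ln\frac1{128p'}\ge\ln\frac u{256z}$. If $u<1$, this last quantity equals $\Lambda$. If $u=1$, put $z_0=q+d/m$. For $c_0$ small enough we have $z\le\sqrt{z_0\ln(e+1/z_0)}$, and hence $\ln\frac1{256z}\ge\frac13\ln(e+1/z_0)\ge\Lambda/3$.

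Lemma~\ref{lem:plant} of Appendix~\ref{app:lower} therefore gives a distribution on a finite set $\X$ with the following property. With probability at least $\frac12$, some set $A$ of $k$ inputs has true mass $p'$ and empirical mass at most $q'$.

\emph{The outputs and the voters.} Let $r=u^\theta/2$ and $s=\sqrt{1-r^2}$. Take four outputs, with
\[
Y(y_0)=(s,r),\qquad Y(y_1)=(s,-r),\qquad Y(y_\pm)=(0,\pm1).
\]
Confusing $y_0$ with $y_1$ costs $u$, and every other mistake costs $1$. This loss has exponent $\theta$. The correct output is always $y_0$.

The voters are $h_\sigma(x)=(s/2,\sigma_x/2)\in\conv Y(\Y)$, for $\sigma\in\{-1,1\}^{\X}$. Under $\pi$, the signs are independent with mean $b=2\gamma u^{1-\theta}\le\frac14$. The posterior $\rho$ is the same, except that the signs on $A$ have mean $0$. Since $d\ge128$, we have $k\le du^{2\theta-2}/8$, and so
\[
\KL(\rho\|\pi)=-\tfrac k2\ln(1-b^2)\le\tfrac23kb^2\le\tfrac13(1+K)<K .
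\]
The score of $y_0$ exceeds those of $y_\pm$ by at least $\frac38-\frac b2\ge\gamma$ everywhere. It exceeds that of $y_1$ by $br=\gamma u$ outside $A$, and by $0$ on $A$. Both $\ell_\gamma$ and the task loss thus equal $u$ on $A$ and $0$ elsewhere. Hence $\C_S^\gamma(\rho)\le uq'=q$, while the risk is $up'=q+\epsilon z^\theta\sqrt\eta$. This proves the claim with $c_2=\epsilon/2$.

\emph{The case $\theta=\frac12$.} Here $z\ge z_0/2$ and $e^\Lambda\ge1/z_0$, so $u=1$. Given outputs with $Y(y_1)=-Y(y_0)$, use the voters $h_\sigma(x)=\sigma_xY(y_0)$ with the same $\pi$ and $\rho$. Outside $A$, the score of $y_0$ exceeds that of any $c$ by $2b\Delta(y_0,c)\ge\gamma\Delta(y_0,c)$. On $A$ all scores vanish, and $\Delta(y_0,y_1)=1$. We conclude as before.
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} does not depend on our treatment of ties. A slightly negative mean for the signs on $A$ makes the errors strict and leaves $\ell_\gamma$ unchanged.
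\end{remark}

\section{Specialization to the Zero-One Loss and Multiclass Prediction}\label{sec:multiclass}

For $\theta=\frac12$, it is convenient to write
\[
\varepsilon(q,\gamma)=\frac1m\left[d\ln\Big(e+\frac1{q+d/m}\Big)+\ln\frac1\delta\right],
\qquad d=\frac{1+\KL(\rho\|\pi)}{\min\{1,\gamma\}^2}.
\]
The following corollary replaces Theorem~3 of \citet{source}. It holds for every feature map, and in particular for multiclass prediction with any number of classes.

\begin{cor}[Empirical zero-one $\C$-bound]\label{cor:zeroone}
With probability at least $1-\delta$, every $\rho$ with finite divergence and $\mu_1^S>0$ satisfies
\[
\Risk_D(\B)\le\widehat\C+2c_1\Big(\sqrt{\widehat\C\,\varepsilon}+\varepsilon\Big),
\qquad\widehat\C=1-\frac{(\mu_1^S)^2}{\mu_2^S},\quad
\varepsilon=\varepsilon\Big(\widehat\C,\frac{\mu_2^S}{\mu_1^S}\Big).
\]
\end{cor}
\begin{proof}
Use Theorem~\ref{thm:oracle}(a) with $P=S$, and Theorem~\ref{thm:main} with $q=\widehat\C$ and $\gamma=\min\{1,\mu_2^S/\mu_1^S\}$.
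\end{proof}

This improves the earlier empirical bound in two ways. First, consider weak voters, with $\mu_1^S$ of order $\gamma$, $\mu_2^S$ of order $\gamma^2$ and $B$ of order $1$. The earlier correction to $\mu_2^S$ dominates $\mu_2^S$ until $m$ is of order $\KL(\rho\|\pi)/\gamma^4$. Corollary~\ref{cor:zeroone} reaches any fixed accuracy with $m$ of order $(1+\KL(\rho\|\pi))/\gamma^2$. Second, when $\widehat\C=0$ and $d$ is fixed, the remainder decreases like $(\ln m)/m$ instead of $\sqrt{(\ln m)/m}$.

Using Theorem~\ref{thm:oracle}(c) instead of (a), we may take for $q$ the fraction of the sample with $M_\rho\le\gamma$. With two outputs and a uniform prior on a finite class, this recovers the bound of \citet{larsen}.

\section{Specialization to Multilabel Prediction and Other Structures}\label{sec:multilabel}

Each of the following losses has exponent $\frac12$.
\begin{itemize}
\item \emph{Label sets.} Let $\Y$ be any subset of $\{-1,1\}^Q$, with $Y(y)=y/\sqrt Q$. The fraction of wrong labels is the kernel loss.
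\item \emph{Rankings.} Encode a ranking by the signs of its pairwise comparisons and use the previous example. The vote is then the Kemeny rule, and the kernel loss is the normalized Kendall distance.
\item \emph{Sequences, matchings and dependency trees.} Concatenate the one-hot codes of the $n$ positions and divide by $\sqrt n$. The fraction of wrong positions is twice the kernel loss.
\item \emph{The $F_1$ loss.} For nonempty sets, let $Y(y)=\mathbf 1_y/\sqrt{|y|}$. Then
\[
\|Y(y)-Y(c)\|^2=2-\frac{2|y\cap c|}{\sqrt{|y||c|}}\le2\Big(1-\frac{2|y\cap c|}{|y|+|c|}\Big).
\]
\end{itemize}
For $s\ge1$, the $s$-th power of any of these losses has exponent $1/(2s)$. For the kernel loss, the bound again has a closed form.

\begin{cor}[Empirical kernel-loss $\C$-bound]\label{cor:kernel}
Let $\Delta$ be the kernel loss. With probability at least $1-\delta$, every $\rho$ with finite divergence and $\bar\mu_1^S>0$ satisfies
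\[
\Risk_D^\Delta(\B)\le\overline\C+2c_1\Big(\sqrt{\overline\C\,\varepsilon}+\varepsilon\Big),
\qquad\overline\C=1-\frac{(\bar\mu_1^S)^2}{\bar\mu_2^S},\quad
\varepsilon=\varepsilon\Big(\overline\C,\frac{2\bar\mu_2^S}{\bar\mu_1^S}\Big).
\]
\end{cor}
\begin{proof}
Argue as for Corollary~\ref{cor:zeroone}, using Theorem~\ref{thm:oracle}(b).
\end{proof}

On the full set $\{-1,1\}^Q$, the margin $M_\rho$ never exceeds $2/Q$. With $B=2$, the empirical bound of \citet{source} based on this margin therefore equals $1$ whenever $m\le Q^2$. The bound of Corollary~\ref{cor:kernel} on the Hamming risk does not involve $Q$, and evaluating it requires no maximization over $\Y$.

Both corollaries are optimal in order. In the last construction in the proof of Theorem~\ref{thm:lower}, $\overline\C$ equals the empirical mass of $A$, and $2\bar\mu_2^S/\bar\mu_1^S=4\gamma$. That construction applies to unconstrained label sets and rankings of every size. With two opposite outputs the two corollaries coincide, so it covers Corollary~\ref{cor:zeroone} as well.

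\section{Conclusion}\label{sec:conclusion}

The $\C$-bound extends to all bounded task losses, and the worst-case cost of estimating it depends on the output structure only through the exponent $\theta$. Theorems~\ref{thm:main} and~\ref{thm:lower} determine this cost at fixed confidence, with constants that are uniform in $\theta$. They also show how a single logarithm appears as $\theta$ approaches $\frac12$. The gain is in the order of the remainder. The constant $c_1$ given by our proof is large, and we do not claim numerically smaller certificates on small samples. Reducing it is the natural next step.

\appendix
\section*{Appendix}
\section{The Gaussian Estimate behind Theorem~\ref{thm:main}}\label{app:upper}

For $i=1,\dots,m$, let $h\mapsto h_i$ be a measurable map from $\Hc$ to the unit ball of a finite-dimensional Euclidean space $\mathcal E$, and let $\varphi_i:\mathcal E\to[0,1]$ be $L$-Lipschitz. We write $f_i(\rho)=\E_{h\sim\rho}h_i$ and $\varphi_i(\rho)=\varphi_i(f_i(\rho))$. Recall $\Lambda_\theta$ from \eqref{eq:Lambda}.

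\begin{theorem}\label{thm:width}
Let $L,K\ge1$, $R\in(0,1]$, $\theta\in[0,\frac12]$ and $\alpha=1/(1-\theta)\in[1,2]$. Let $T$ be a nonempty set of distributions $\rho$ with $\KL(\rho\|\pi)\le K$ and $\sum_i\varphi_i(\rho)^\alpha\le mR$. For independent standard Gaussians $g_i$, the process $X(\rho)=\sum_ig_i\varphi_i(\rho)^\alpha$ satisfies
\[
\E\sup_{\rho\in T}|X(\rho)|\lesssim LR^\theta\sqrt{Km\,\Lambda_\theta(R)} .
\]
\end{theorem}

We use four standard facts. The first three can be found in \citet{blm}.
\begin{itemize}
\item \emph{Sudakov--Fernique inequality.} If centered Gaussian processes on a finite set satisfy $\E(X_s-X_t)^2\le\E(Z_s-Z_t)^2$ for all $s,t$, then $\E\max X\le\E\max Z$.
\item \emph{Gaussian concentration.} An $s$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\Pr(F>\E F+st)\le e^{-t^2/2}$ for $t\ge0$.
\item \emph{Change of measure.} For bounded $F$, $\sup_\nu[\E_\nu F-\KL(\nu\|\nu')]=\ln\E_{\nu'}e^F$.
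\item \emph{Pythagorean inequality} \citep{csiszar}. If $\nu^*$ minimizes $\KL(\cdot\|\nu')$ over a convex set, with a finite minimum, then $\KL(\nu\|\nu')\ge\KL(\nu\|\nu^*)+\KL(\nu^*\|\nu')$ for every $\nu$ in that set.
\end{itemize}

By separability of $\mathbb R^m$ and monotone convergence, we may assume that $T$ is finite. We may also assume that $\Hc$ is finite and that $\pi$ has full support. To see this, partition $\Hc$ into finitely many cells on which each $h_i$ varies by at most $\epsilon$. Discard the $\pi$-null cells and collapse each other cell to one of its points. Divergences do not increase, and each $\varphi_i(\rho)^\alpha$ moves by at most $2L\epsilon$. It then suffices to apply the finite case with $\min\{1,R+2L\epsilon\}$ and let $\epsilon\to0$.

Let $r_k=2^{-k}$, and let $J\ge1$ be the least integer with $r_J^\alpha<R$. Then
\begin{equation}\label{eq:J}
r_J^\alpha<R\le4r_J^\alpha,\qquad J\le2\ln(e/R).
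\end{equation}
Put
\[
\omega_k=1+|k-J|,\qquad\zeta_k=2^{|k-J|},\qquad\tau_k=\zeta_k^{-7},
\]
and fix $n>J$ with $\tau_nm<1$.

A \emph{tree} on a set $T'\subseteq T$ is a sequence of nested partitions of $T'$, at depths $0,\dots,n$, the first of which is trivial. A node $w$ has a cell $T_w$, and each $\rho\in T'$ has a path $w_0,\dots,w_n$ starting at the root. Each node $w$ other than the root also carries a distribution $\nu_w$ on $\Hc$ and a \emph{length} $\lambda_w\ge1$. We require
\begin{equation}\label{eq:kraft}
\sum_{w\ne\mathrm{root}}e^{-\lambda_w}\le1 .
\end{equation}
At the root we set $\nu_w=\pi$.

\subsection{Describing the Posteriors}

\begin{lemma}\label{lem:code}
There is a random subset $T'\subseteq T$, equipped with a tree, such that $\Pr(\rho\in T')\ge\frac12$ for each $\rho\in T$ and the following holds along the path of every $\rho\in T'$. For $1\le k\le n$, the errors $e_{k,i}=L\|f_i(\rho)-f_i(\nu_{w_k})\|/r_k$ satisfy
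\begin{equation}\label{eq:errors}
\#\{i:e_{k,i}>1\}\le\tau_km,\qquad\sum_{i:\,e_{k,i}>1}e_{k,i}^4\le32\,\tau_km ,
\end{equation}
and the lengths satisfy
\begin{equation}\label{eq:budget}
\sum_{k=1}^n\frac{r_k^2\,\lambda_{w_k}}{\omega_k}\lesssim L^2K .
\end{equation}
\end{lemma}
\begin{proof}
\emph{The procedure.} Draw an infinite list of pairs, each made of a uniform permutation of $\{1,\dots,m\}$ and a standard Gaussian vector $\Gamma\in\mathcal E$, all independent. The same list serves for every $\rho$.

For a given $\rho$, start from $\nu=\pi$ and run rounds $k=1,\dots,n$, without resetting $\nu$ between rounds. In round $k$, look for the least integer $b\ge0$ such that
\[
I_b=\{i:\ L\|f_i(\rho)-f_i(\nu)\|>2^br_k\}
\]
has more than $32^{-b}\tau_km$ elements. If there is none, write the symbol \textsc{stop} and end the round. Otherwise take the next unused pair of the list. Let $N$ be the first position at which the permutation holds an element of $I_b$, and let $i$ be that element. Let $\sigma\in\{-1,1\}$ be the sign of $\langle\Gamma,f_i(\rho)-f_i(\nu)\rangle$. Write the symbol $(N,\sigma)$, replace $\nu$ by
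\[
\nu'(h)\propto\nu(h)\exp\big(\sigma t\langle\Gamma,h_i\rangle\big),\qquad t=\frac{r_k}{2L},
\]
and repeat. The symbol $(N,\sigma)$ \emph{costs} $\ln(4N(N+1))$, and \textsc{stop} costs $\ln4$.

\emph{One update.} Condition on the past, which determines $k$, $b$ and $I_b$. We have $\E N=(m+1)/(|I_b|+1)\le32^b/\tau_k$. The expected cost is therefore at most
\[
\ln8+2\ln(32^b/\tau_k)=(3+10b+14|k-J|)\ln2\le10\cdot2^b\omega_k .
\]
Now condition on $i$ as well, and let $\Phi(v)=\ln\E_{h\sim\nu}\exp\langle v,h_i-f_i(\nu)\rangle\ge0$. Then
\[
\KL(\rho\|\nu)-\KL(\rho\|\nu')=t\,|\langle\Gamma,f_i(\rho)-f_i(\nu)\rangle|-\Phi(\sigma t\Gamma).
\]
By Jensen's inequality, $\E\,\Phi(t\Gamma)=\E\ln\E_{h\sim\nu}e^{t\langle\Gamma,h_i\rangle}\le t^2/2$. Since $\Phi(\sigma t\Gamma)\le\Phi(t\Gamma)+\Phi(-t\Gamma)$, we get $\E\,\Phi(\sigma t\Gamma)\le t^2$. Also $\|f_i(\rho)-f_i(\nu)\|>2^{b+1}t$. The expected decrease of the divergence is thus at least
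\[
t^2\big(2^{b+1}\sqrt{2/\pi}-1\big)\ge\frac{2^br_k^2}{8L^2}.
\]

\emph{All updates.} Let $U$ be the running total of the update costs, those of round $k$ being weighted by $r_k^2/\omega_k$. The two estimates show that $\KL(\rho\|\nu)+U/(80L^2)$, indexed by the number of updates and frozen after round $n$, is a nonnegative supermartingale. The final value of $U$ therefore has expectation at most $80L^2K$.

Let $T'$ be the set of $\rho$ for which this final value is at most $160L^2K$. Markov's inequality gives $\Pr(\rho\in T')\ge\frac12$. For $\rho\in T'$ the procedure terminates, because the weighted cost of an update is bounded away from zero.

\emph{The tree.} Two elements of $T'$ share a node at depth $k$ if they write the same symbols in the first $k$ rounds. Given the list, these symbols determine the value of $\nu$ at the end of round $k$. We call this value $\nu_w$, and we let $\lambda_w$ be the total cost of the symbols.

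The weights $e^{-\mathrm{cost}}$ of the update symbols sum to at most $\frac12$. The possible transcripts of one round thus have total weight at most $\frac14\sum_{j\ge0}2^{-j}=\frac12$, and those of $k$ rounds at most $2^{-k}$. This proves \eqref{eq:kraft}.

At the end of round $k$ we have $|I_b|\le32^{-b}\tau_km$ for all $b$. As $\sum_{b\ge0}16^{b+1}32^{-b}=32$, this proves \eqref{eq:errors}.

Finally, let $l_j$ be the cost of round $j$, including its \textsc{stop}. Then $\sum_jr_j^2l_j/\omega_j\le160L^2K+1$. Since $\lambda_{w_k}=\sum_{j\le k}l_j$ and $\omega_j\le(1+k-j)\,\omega_k$ for $j\le k$,
\[
\sum_k\frac{r_k^2\lambda_{w_k}}{\omega_k}\le\sum_j\frac{r_j^2l_j}{\omega_j}\sum_{s\ge0}(1+s)4^{-s}\lesssim L^2K .\qedhere
\]
\end{proof}

\subsection{A Comparison along the Tree}

\begin{lemma}\label{lem:tree}
Fix a tree on a nonempty set $T'\subseteq T$. Suppose that every node $w$ has \emph{radii} $a_i(w)\ge0$, and that for all $\rho\in T'$ and all $i$, some node $w$ on the path of $\rho$ has $\varphi_i(\rho)\le a_i(w)$. Let $\kappa_i(w)=a_i(w)^{\alpha-1}$ if $a_i(w)>0$, and $\kappa_i(w)=0$ otherwise. Put
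\[
v_w=\sum_i\kappa_i(w)^2,\qquad
s_w^2=\max_{\rho\in T_w}\sum_i\Big(a_i(w)^{2\alpha}+L^2\kappa_i(w)^2\|f_i(\rho)-f_i(\nu_w)\|^2\Big).
\]
Then, with the maxima on the right taken over all paths,
\[
\E\max_{\rho\in T'}X(\rho)\lesssim L\Big(K\max\sum_{k=0}^nv_{w_k}\Big)^{1/2}+\max\sum_{k=1}^ns_{w_k}\sqrt{\lambda_{w_k}} .
\]
\end{lemma}
\begin{proof}
\emph{Linearization.} Give each node its own independent standard Gaussians $g_w\in\mathbb R$ and $G_{w,1},\dots,G_{w,m}\in\mathcal E$. For any distribution $\nu$ on $\Hc$, let
\[
Z_w(\nu)=L\sum_i\kappa_i(w)\langle G_{w,i},f_i(\nu)-f_i(\nu_w)\rangle+g_w\Big(\sum_ia_i(w)^{2\alpha}\Big)^{1/2}.
\]
This is affine in $\nu$. For $\rho\in T'$, let $Z(\rho)=\sum_{k=0}^nZ_{w_k}(\rho)$.

Take $\rho,\rho'\in T'$. Let $\mathcal P$ be the set of nodes on both paths, and $\mathcal Q$ the set of nodes on exactly one. With $A_i=\max_{w\in\mathcal P}a_i(w)$, write
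\[
\varphi_i^\alpha=\min\{\varphi_i,A_i\}^\alpha+(\varphi_i^\alpha-A_i^\alpha)_+ .
\]
The first term is Lipschitz on $\mathcal E$, with constant $2L\max_{w\in\mathcal P}\kappa_i(w)$. At $\rho$ or $\rho'$, the second term is either zero or, by the hypothesis on the radii, at most $a_i(w)^\alpha$ for some $w\in\mathcal Q$. Hence
\[
\big(\varphi_i(\rho)^\alpha-\varphi_i(\rho')^\alpha\big)^2
\le8L^2\sum_{w\in\mathcal P}\kappa_i(w)^2\|f_i(\rho)-f_i(\rho')\|^2+2\sum_{w\in\mathcal Q}a_i(w)^{2\alpha}.
\]
Summing over $i$ gives $\E(X(\rho)-X(\rho'))^2\le8\,\E(Z(\rho)-Z(\rho'))^2$. By the Sudakov--Fernique inequality, $\E\max X\le\sqrt8\,\E\max Z$.

\emph{A potential on the tree.} Fix $\beta>0$. Write $u\preceq w$ if $u$ is $w$ or an ancestor of $w$, and let
\[
F_w(\nu)=\sum_{u\preceq w}Z_u(\nu)-\beta\KL(\nu\|\pi),\qquad V_w=\max_{\nu\in\conv T_w}F_w(\nu).
\]
Then $Z(\rho)\le\beta K+V_{w_n}$ for the path of $\rho$.

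Let $w$ have parent $w^-$, and condition on the Gaussians of all nodes $u\preceq w^-$. Let $\nu^*$ be the maximizer defining $V_{w^-}$, which is unique by strict concavity. Up to an additive constant, $F_{w^-}$ equals $-\beta\KL(\cdot\|\tilde\pi)$ for an exponential tilt $\tilde\pi$ of $\pi$. The Pythagorean inequality thus gives
\[
F_{w^-}(\nu)\le V_{w^-}-\beta\KL(\nu\|\nu^*)\qquad\text{for all }\nu\in\conv T_{w^-}.
\]
Since $T_w\subseteq T_{w^-}$, the change of measure formula yields
\[
V_w-V_{w^-}\le\beta\ln\E_{h\sim\nu^*}\exp\big(Z_w(\delta_h)/\beta\big),
\]
where $\delta_h$ is the point mass at $h$. Now $Z_w(\delta_h)$ is $L\sum_i\kappa_i(w)\langle G_{w,i},h_i\rangle$ plus a centered term that does not depend on $h$. By Jensen's inequality and $\|h_i\|\le1$, the conditional expectation of $V_w-V_{w^-}$ is at most $L^2v_w/(2\beta)$. The same computation, with $\pi$ in place of $\nu^*$, gives $\E V_{w_0}\le L^2v_{w_0}/(2\beta)$ at the root.

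\emph{Deviations.} Under the same conditioning, $V_w$ is a maximum of affine functions of the Gaussians of $w$. Their gradients have norm at most $s_w$, because this norm is convex in $\nu$. So $V_w$ is $s_w$-Lipschitz. Let $\xi\ge0$ be the least number such that
\[
V_w-V_{w^-}\le\frac{L^2v_w}{2\beta}+s_w\big(\sqrt{2\lambda_w}+\xi\big)\qquad\text{for all }w\ne\mathrm{root}.
\]
Gaussian concentration and \eqref{eq:kraft} give $\Pr(\xi>t)\le\sum_we^{-\lambda_w-t^2/2}\le e^{-t^2/2}$. Hence $\sqrt2+\E\xi\le3$. Summing along paths and using $\lambda_w\ge1$, we obtain
\[
\E\max Z\le\beta K+\frac{L^2}{2\beta}\max\sum_{k=0}^nv_{w_k}+3\max\sum_{k=1}^ns_{w_k}\sqrt{\lambda_{w_k}} .
\]
It remains to optimize $\beta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:width}}

\begin{proof}
Fix a realization of the tree of Lemma~\ref{lem:code}, with $T'$ nonempty.

\emph{The radii.} Along a path, put $p_{k,i}=\varphi_i(\nu_{w_k})$, so that $|p_{k,i}-\varphi_i(\rho)|\le r_ke_{k,i}$. Define the jumps $j_{1,i}=0$ and
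\[
j_{k,i}=\big(|p_{k,i}-p_{k-1,i}|-3r_k\big)_+\qquad(k\ge2).
\]
Let $B_k=\{i:p_{k,i}>2r_k\}$ for $1\le k\le J$, and $B_k=\emptyset$ for $k>J$. Set
\[
a_i(w_0)=10r_J,\qquad a_i(w_k)=\max\big\{20r_k\mathbf 1[i\in B_k],\ 6\zeta_kj_{k,i}\big\}\quad(k\ge1).
\]
The set $B_k$ and the radii at depth $k$ depend only on the node $w_k$.

We check the hypothesis of Lemma~\ref{lem:tree}. Suppose that $\varphi=\varphi_i(\rho)$ exceeds every radius $a_i$ on the path of $\rho$. Since $\sum_k\zeta_k^{-1}\le3$, we have $\sum_kj_{k,i}\le\varphi/2$. Since $\tau_nm<1$, \eqref{eq:errors} gives $|\varphi-p_{n,i}|\le r_n$. By telescoping,
\[
\varphi\le p_{k,i}+3r_k+\varphi/2\qquad(1\le k\le n).
\]
Let $k\ge1$ be the least integer with $\varphi>10r_k$. Then $k\le J$ and $\varphi\le20r_k$. The last display gives $p_{k,i}>2r_k$. So $a_i(w_k)\ge20r_k\ge\varphi$, a contradiction.

\emph{One node.} Let $w$ have depth $k\ge1$, and let $\rho\in T_w$. Put $\bar e_i=\max\{e_{k,i},e_{k-1,i}\}$, with $e_{0,i}=0$. By \eqref{eq:errors}, $\sum_{i:\bar e_i>1}\bar e_i^{\,4}\lesssim\tau_km$. For $k\ge2$ we have $|p_{k,i}-p_{k-1,i}|\le3r_k\bar e_i$. Consequently,
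\[
a_i(w)=20r_k\mathbf 1[i\in B_k]\ \text{ if }\bar e_i\le1,\qquad
a_i(w)\le20\zeta_kr_k\bar e_i\ \text{ if }\bar e_i>1 .
\]
Also $L\|f_i(\rho)-f_i(\nu_w)\|\le r_k\bar e_i$. As $1\le\alpha\le2$ and $\zeta_k^4\tau_k=\zeta_k^{-3}$, summing over $i$ gives
\[
v_w\lesssim r_k^{2\alpha-2}\big(|B_k|+\zeta_k^{-3}m\big),\qquad
s_w^2\lesssim r_k^{2\alpha}\big(|B_k|+\zeta_k^{-3}m\big).
\]
For the second bound we used that its right-hand side is the same for all $\rho\in T_w$.

\emph{One path.} Fix $\rho\in T'$. Let $N_k=\#\{i:\varphi_i(\rho)>r_k\}$ for $1\le k\le J$, and $N_k=0$ for $k>J$. If $i\in B_k$ and $e_{k,i}\le1$, then $\varphi_i(\rho)>r_k$. Hence $|B_k|\le N_k+\tau_km$, and
\[
v_{w_k}\lesssim u_k,\qquad s_{w_k}^2\lesssim r_k^2u_k,\qquad\text{where }u_k=r_k^{2\alpha-2}\big(N_k+\zeta_k^{-3}m\big).
\]
We have $r_k=\zeta_kr_J$ for $k\le J$, and $r_k\le\zeta_kr_J$ for all $k$. Therefore
\[
u_k\le r_J^{\alpha-2}\,\zeta_k^{-(2-\alpha)}\,r_k^\alpha N_k+r_J^{2\alpha-2}\,\zeta_k^{-1}m .
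\]
Summing a geometric series for each $i$ gives $\sum_kr_k^\alpha N_k\le2\sum_i\varphi_i(\rho)^\alpha\le2mR$. By \eqref{eq:J}, $Rr_J^{\alpha-2}\le4r_J^{2\alpha-2}\le4R^{2\theta}$. Moreover, since $2-\alpha\ge1-2\theta$,
\[
\max_{1\le k\le J}\omega_k\zeta_k^{-(2-\alpha)}\lesssim\min\Big\{J,\frac1{2-\alpha}\Big\}\lesssim\Lambda_\theta(R).
\]
Together with $\sum_k\omega_k\zeta_k^{-1}\lesssim1$, these facts yield
\[
v_{w_0}+\sum_ku_k\lesssim mR^{2\theta},\qquad\sum_k\omega_ku_k\lesssim mR^{2\theta}\Lambda_\theta(R).
\]
By the Cauchy--Schwarz inequality and \eqref{eq:budget},
\[
\sum_ks_{w_k}\sqrt{\lambda_{w_k}}\lesssim\Big(\sum_k\frac{r_k^2\lambda_{w_k}}{\omega_k}\Big)^{1/2}\Big(\sum_k\omega_ku_k\Big)^{1/2}
\lesssim LR^\theta\sqrt{Km\,\Lambda_\theta(R)} .
\]
Lemma~\ref{lem:tree} now gives $\E\max_{T'}X\lesssim LR^\theta\sqrt{Km\Lambda_\theta(R)}$.

\emph{From $T'$ to $T$.} For any $\rho_0\in T'$, the symmetry of $X$ gives
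\[
\E\max_{T'}|X|\le2\,\E\max_{T'}X+\E|X(\rho_0)| ,
\]
and $\E|X(\rho_0)|\le\sqrt{mR}\le R^\theta\sqrt m$. So the claimed bound holds for every realization of $T'$, an empty maximum being $0$.

Now let $T'$ be random and independent of the $g_i$. For fixed $g_i$, a maximizer of $|X|$ over $T$ belongs to $T'$ with probability at least $\frac12$. Hence $\max_T|X|\le2\,\E_{T'}\max_{T'}|X|$. Taking the expectation over the $g_i$ completes the proof.
\end{proof}

\section{The Sampling Lemma behind Theorem~\ref{thm:lower}}\label{app:lower}

\begin{lemma}\label{lem:plant}
Let $m\ge3$ and $k\ge1$ be integers, and let $0\le q'<p'$ satisfy
\[
\frac{8m(p'-q')^2}{kp'}\le\ln\frac1{128p'} .
\]
There is a distribution on a finite set such that, with probability at least $\frac12$ over an $m$-sample, some set of $k$ points has true mass $p'$ and empirical mass at most $q'$.
\end{lemma}
\begin{proof}
The hypothesis forces $p'\le1/128$. Take $\lfloor k/p'\rfloor\ge k/(2p')$ points of mass $p'/k$, and one more point carrying the remaining mass. Call one of the former points \emph{light} if it is drawn at most $mq'/k$ times. Let $P$ be the probability that a given point is light.

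A binomial variable with $m$ trials and success probability above $1/m$ is at least its mean with probability at least $\frac14$ \citep{greenberg}. Applied to the number of failures, this shows that a $\mathrm{Bin}(m,q'/k)$ variable is at most $mq'/k$ with probability at least $\frac14$. Bounding the Bernoulli divergence by the $\chi^2$ divergence gives
\[
\KL\big(\mathrm{Bin}(m,q'/k)\,\|\,\mathrm{Bin}(m,p'/k)\big)\le\frac{2m(p'-q')^2}{kp'} .
\]
By the data processing inequality, $\frac14\ln(1/P)$ is at most this divergence plus $\ln2$. The hypothesis then gives $P\ge8p'$.

The number of light points therefore has mean $\mu\ge4k$. Multinomial counts are negatively associated \citep{joag}, so its variance is at most $\mu$. By Chebyshev's inequality, there are fewer than $k$ light points with probability at most $\mu/(\mu-k)^2\le4/(9k)<\frac12$. Any $k$ light points form the required set.
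\end{proof}

\end{document}
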